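# Every Risk Certificate Contains a Flag: The Cost of Batch-Level Safety under Arbitrary Repeatable Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be certified to underperform on at most a fraction $\delta$ of deployment batches by flagging the calibration batches that may be harmful and counting the flags. This looks wasteful, because a prevalence can be estimated without classifying anything. We prove that almost nothing is wasted in any model in which a batch can be measured repeatedly. The designs, costs, response model and definition of harm are arbitrary, and the results hold separately at every batch distribution. From any valid, fully adaptive certificate we extract a conditionally valid one-batch flag. Counting this flag certifies a limit arbitrarily close to $\delta$ at a constant multiple of the original cost. When the true risk is close to $\delta$, we determine the optimal cost from one-batch classification costs, up to a constant factor in the slack and one logarithm. We show that this logarithm cannot be removed. The lower bounds persist for procedures that succeed with probability only $\alpha^u$, where $\alpha$ is the error level and $u<1$ is arbitrary.

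## 1 Introduction

A new allocation policy may improve average outcomes and still lose to the baseline on some batches. Anonymous (2027) bound the frequency of such batches in two steps. A randomized log first gives each calibration batch a flag, which is raised with probability at least $1-\eta$ if the batch is harmful. A binomial test then compares the flag frequency with $(1-\eta)\delta$. The guarantee is exact but expensive: their semi-synthetic experiment uses 160 calibration batches of 500,000 units each.

Some of this expense could be due to the architecture. Flags require a decision about each batch, whereas the target is only a population frequency. A competing procedure could pool weak evidence from many short logs, deconvolve it, return to earlier batches, and adapt its design to everything seen so far. The comparison also depends on which logs the resource constraints allow, so an answer for one noise model would not settle it. We therefore ask: *Is there a logging model in which the frequency of harmful batches can be certified much more cheaply than by flagging batches and counting?*

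We show that there is none, provided that a batch can be measured repeatedly. The proof compresses an arbitrary procedure into a weak test for a single batch. Because harm is a binary event, this test can be amplified into a flag at a cost linear in the inverse of its strength.

The **contributions** are the following.

(i) We extract a cheap, conditionally valid flag from every valid certificate, even one that rarely succeeds. As a consequence, flag counting is competitive with every safe policy selector (Theorem 2 and Corollary 3).

(ii) We bound the optimal certification cost above and below by one-batch classification costs, for every model and every batch distribution. The procedure giving the upper bound also uses the optimal order of calibration batches (Theorem 4).

(iii) We construct two models with the same one-batch costs, up to constants, that attain the two bounds. The logarithm between the bounds is therefore unavoidable (Theorem 7).

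## 2 Related Work

**Risk calibration and latent prevalence.** Finite-sample risk control with observed losses is developed by Bates et al. (2021) and Angelopoulos et al. (2025). Anonymous (2027) treat a counterfactual batch loss, without a lower bound on cost. A latent prevalence can be estimated even when individual items cannot be classified (Tian et al., 2017; Brennan et al., 2020).

The closest earlier result is due to Lee and Valiant (2021). They find the worst-case adaptive cost of estimating the fraction of positive coins when the two classes are separated by a gap. For known bias distributions, they also reduce the problem to one-coin linear estimators. Other rates for thresholded scalar means, under density or margin conditions, appear in Giles and Haji-Ali (2019), Wang et al. (2022) and arXiv:2612.41514. Our upper bound uses the telescoping sum of multilevel Monte Carlo (Giles, 2008).

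**Reductions from many items to one.** Lee and Valiant split the information in an adaptive transcript into one-coin contributions. Step 1 of our extraction extends that idea to transcripts conditioned on success. Such conditioning is standard in direct product theorems and strong converses (Raz, 1998; Tyagi and Watanabe, 2020); see Drucker (2012) for direct products in query complexity. Step 2 uses the reverse information projection (Li, 1999; Grünwald et al., 2024). Amplifying weak forecasts at linear cost is an idea of Ben-David and Blais (2020). At constant risk and confidence, Corollary 5 parallels composition theorems for gap majority (Ben-David et al., 2020).

To our knowledge, none of these results compares arbitrary certificates with conditionally valid flags at each distribution of a general model. That comparison, its strong converse and its exact logarithmic gap are the subject of this paper.

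## 3 Problem Setup

Fix $\delta\in(0,1/2]$ and $\alpha\in(0,1/16]$, and put $\Lambda=\log(1/\alpha)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Batches and underperformance.** A batch has a latent state $H$ in a measurable space $\mathcal H$. A known measurable function $f:\mathcal H\to\{0,1\}$ marks the harmful states, and at least one such state exists. For a candidate with causal gain $\Delta_H$ and loss tolerance $\epsilon$, take $f(H)=\mathbf 1\{\Delta_H<-\epsilon\}$. A law $G$ on $\mathcal H$ has risk and slack
$$R=R(G)=\mathbb E_G f(H),\qquad s=\delta-R .$$
A law is *unsafe* if its risk exceeds $\delta$.

**Logs.** The experimenter has a countable menu of *probes*. Probe $x$ has a finite cost $c(x)\ge0$ and returns an output $y$ from a finite set with probability $p_H(y\mid x)$, measurable in $H$.

For example, a probe may draw a block of units, assign them a feasible allocation, and record covariates and outcomes to finite precision. Budgets and quotas restrict the menu. Dependence and interference inside a block are unrestricted.

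**Assumption 1 (Repeatable logs).** *Any probe may be applied to a batch any number of times. Given the batch state and the past, probe $x$ has output law $p_H(\cdot\mid x)$.*

**Assumption 2 (Independent batches).** *The states of the calibration batches are independent with common law $G$.*

**Certification procedures.** At each step, a procedure probes an old or a new batch, or stops and decides whether to certify. It may randomize and use the whole past. It is *valid* if it certifies with probability at most $\alpha$ under every unsafe law. It has *budget* $T$ if it never spends more than $T$.

Let $T^\star(G)$ be the infimum of the expected cost under $G$ among valid procedures that certify under $G$ with probability greater than $1/2$. These procedures may be tailored to $G$.

**One-batch costs.** An *experiment* adaptively probes a single batch and returns a statistic. Its cost is its expected expenditure when $H\sim G$. A *flag with coverage $1-\eta$* is an experiment with output $F\in\{0,1\}$ such that
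$$\mathbb P_H(F=1)\ge1-\eta\quad\text{for every harmful }H .$$
Its *false-alarm rate* is $\mathbb P_G(F=1,\ f=0)$.

For $\epsilon<1$, these are exactly the flags obtained from conditionally valid lower bounds on $\Delta_H\in[-1,1]$. To recover a bound from a flag, report $-1$ if $F=1$ and $-\epsilon$ otherwise.

Define
$$\begin{aligned}
\kappa(v)&=\inf\{\text{cost of a binary experiment }F:\ \mathbb P_G(F\ne f)\le v\},\\
\kappa^+(v)&=\inf\{\text{cost of a flag with coverage }1/2\text{ and false-alarm rate}\le v\}.
\end{aligned}$$
Both functions are nonincreasing, and $\kappa(v)=0$ for $v\ge R$.

## 4 Flag Extraction and Certification Cost

We first turn a certificate into a flag, and then study how the cost depends on the slack. Appendix A contains the proofs.

### 4.1 From an arbitrary certificate to a flag

For $u\in(0,1)$, put $w=\sqrt u$ and
$$M(u)=\frac{(1+w/2)(2/w)^w+21w}{(1-w)(1-w/2)} .$$
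Then $1\le M(u)\le100/(1-u)$, and $M(u)\to1$ as $u\to0$.

**Proposition 1 (One-batch compression).** *Suppose that a valid procedure with budget $T$ certifies under $G$ with probability greater than $\alpha^u$. Then $s>0$. Moreover, there are $\lambda\in(0,2]$ and an experiment with finitely many output values $V>0$ such that, for every $\sigma\ge M(u)s$,*
$$\mathbb E_HV\le1+\lambda\{\delta-f(H)\}\quad\text{for every }H,\tag{1}$$
$$\lambda s-\mathbb E_G\log V\le\lambda\sigma,\qquad \text{cost}\le2\lambda\sigma T/\Lambda .\tag{2}$$

See Appendix A.1. The strength $\lambda$ may be tiny, as it is for a procedure that takes one observation from each of many batches. The cost in (2) is then proportionally small. About $1/\lambda$ repetitions on the same batch suffice to decide whether it is harmful, so $\lambda$ cancels.

**Theorem 2 (Every certificate contains a flag).** *Under the hypothesis of Proposition 1, let $\sigma\ge M(u)s$, $\eta\in(0,1)$ and $\xi\in(0,1/4]$. There is a flag with coverage $1-\eta$ satisfying*
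$$\text{false-alarm rate}\le\frac{\sigma}{1-2\xi},\qquad \text{cost}\le\frac{3\log(e/\eta)}{\xi}\cdot\frac{\sigma T}{\Lambda}.$$
*Suppose instead that a valid procedure has expected cost $T$ and success probability greater than $1/2$ under $G$. Then Proposition 1 and these bounds hold for every $\sigma>s$, with $8T$ in place of $T$.*

See Appendix A.2. The range $u<1$ is the natural limit, since a procedure can certify with probability $\alpha$ without any data.

Rare successes matter for selection, because a selector may spread its output over many candidates. Consider $K$ candidates, each with its own harm function and mean gain, and a baseline that is always safe. A selector is *safe* if, under every law, it outputs a candidate of risk above $\delta$ with probability at most $\alpha$.

**Corollary 3 (Flag counting is competitive for selection).** *Fix $u\in(0,1)$ and $\rho>M(u)$ with $\rho\delta<1$. For every safe selector with budget $T$ and every $G$, there are a policy $k^\star$ and a flag with the following properties.*

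1. *The selector outputs a policy of larger mean gain than $k^\star$ with probability at most $K\alpha^u$.*
2. *The level-$\alpha$ binomial test on this flag certifies $k^\star$ at risk limit $\rho\delta$ with probability at least $1-\alpha$.*
3. *The test uses $O(\Lambda/\delta)$ batches and has expected cost $O(T)$, with constants depending only on $u$ and $\rho$.*

Any $\rho>1$ is admissible once $u$ is small enough.

### 4.2 The cost of certification

When $s$ is much smaller than $\delta$, precise flags on every batch are too expensive. Algorithm 1 applies crude classifiers to many batches and corrects their errors on fewer batches.

For $t>0$, put $\gamma_+=\kappa^+(t)/t$ and $\gamma_j=2^j\kappa(2^jt)/t$ for $j\ge0$. Define
$$\underline\Gamma(t)=\gamma_++\sum_{j\ge0}\gamma_j,\qquad \overline\Gamma(t)=\gamma_++\Big(\sum_{j\ge0}\sqrt{\gamma_j}\Big)^2 .$$
Let $J$ be the least nonnegative integer with $2^Jt\ge R$. Only indices $j<J$ contribute, so
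$$\underline\Gamma(t)\le\overline\Gamma(t)\le\max\{1,J\}\,\underline\Gamma(t).$$

**Algorithm 1** Multilevel flag counting

**Require:** $t>0$; classifiers $F_0,\dots,F_{J-1}$ and $F_J\equiv0$; a flag $F^+$ with coverage $1/2$; batch counts $C_+,C_0,\dots,C_{J-1}$.

1. Define $X_j=F_j-F_{j+1}$ and $X_+=2(1-F_0)F^+$. Within each statistic, run the two experiments independently on the same batch.
2. For each $i\in\{+,0,\dots,J-1\}$, observe $X_{i1},\dots,X_{iC_i}$ on fresh batches.
3. With $\nu=\Lambda/t$, compute $U=\sum_i\sum_{c\le C_i}\big(X_{ic}/C_i+\nu X_{ic}^2/C_i^2\big)$.
4. Certify if $U\le\delta-t$.

If every $C_i\ge4\nu$, the algorithm is valid however inaccurate the classifiers are.

**Theorem 4 (Certification cost in every model).** *For every model satisfying Assumptions 1 and 2 and every $G$ with $s>0$,*
$$\Lambda\,\underline\Gamma(10s)\ \lesssim\ T^\star(G)\ \lesssim\ \Lambda\,\overline\Gamma(s/22).\tag{3}$$

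*(a) The upper bound comes from Algorithm 1, which succeeds with probability at least $1-\alpha$ and uses $\lesssim\delta\Lambda/s^2$ batches. Every procedure in the definition of $T^\star$ uses $\gtrsim\delta\Lambda/s^2$ batches in expectation.*

*(b) For every $u\in(0,1)$, a valid procedure with budget $T$ that succeeds with probability greater than $\alpha^u$ has $T\gtrsim\Lambda\,\underline\Gamma(9M(u)s)$.*

See Appendices A.3 and A.4. For $t\asymp s$, the two functionals differ by at most $O(\log(e\delta/s))$. They agree up to a constant if $s\gtrsim\delta$, or if the $\gamma_j$ decrease geometrically away from their maximum. By part (a), the number of batches has the same order as if harm were directly observed.

Theorem 4 also converts ordinary testing bounds into certification bounds. Let $n^\star$ be the infimum of the budgets with which one batch can be classified with error at most $1/4$ in every state.

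**Corollary 5 (Worst-case cost).** *If $\mathcal H$ is finite, $0<n^\star<\infty$ and $0<s\le R/200$, then*
$$\sup_{G:\,R(G)=R}T^\star(G)\asymp n^\star\delta\Lambda/s^2 .$$

For coins separated by a gap $\Delta$, we have $n^\star\asymp\Delta^{-2}$, and this is the rate of Lee and Valiant (2021). The constants do not depend on $|\mathcal H|$.

### 4.3 Unknown batch distribution

The tuning of Algorithm 1 depends on $G$, although its validity does not. At high confidence the tuning can be learned.

**Proposition 6 (Learning the flags).** *There is a universal constant $c_0$ with the following property. Every model has valid procedures $\Pi_\alpha$, not depending on $G$, such that for every $G$ with $s>0$ and every $B>c_0\overline\Gamma(s/22)$,*
$$\mathbb P_G(\Pi_\alpha\text{ certifies at cost at most }B\Lambda)\to1\qquad(\alpha\to0).$$

Corollary 5 and Proposition 6 are proved in Appendix A.5.

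## 5 Controlled Examples

We hold the population fixed and change only the logging mechanism. Let $\mathcal H=\{0,1,\dots,L\}$ and $f(H)=\mathbf 1\{H\ne0\}$. To draw $H\sim G$, toss independent coins with success probabilities $g_j=2^{-j-2}$ for $1\le j\le L$. Let $H$ be the index of the first success, or $0$ if there is none. Then $R\in[1/8,1/4]$. Put $s=2^{-L}$ and $\delta=R+s$.

**Model I: audits of chosen depth.** For $1\le i\le L$, probe $x_i$ costs $2^i$. It returns $H$ if $H\le i$, and $0$ otherwise.

**Model II: spot checks.** There is one probe, of cost $1$. It returns $H$ with probability $2^{-H}$, and $0$ otherwise.

**Theorem 7 (Both bounds are attained).** *Let $L$ be large. In both models, $\kappa(v)\asymp1/v$ for $2^{-L-5}\le v\le2^{-6}$. For $t\in[s/22,10s]$, both satisfy*
$$\kappa^+(t)\asymp1/s,\qquad \underline\Gamma(t)\asymp L/s^2,\qquad\overline\Gamma(t)\asymp L^2/s^2 .$$
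*However, $T^\star\asymp\Lambda L^2/s^2$ in Model I and $T^\star\asymp\Lambda L/s^2$ in Model II. In either model, a binomial test on a single flag needs cost $\gtrsim\Lambda/s^3$ to certify the limit $\delta$ with probability above $1/2$.*

See Appendix A.6. One-batch costs thus determine the certification cost up to exactly the logarithm in (3). A spot check serves all levels of difficulty at once, whereas each audit depth must be paid for separately. The last claim shows that multiple levels are needed when the slack is small.

## 6 Conclusion

When batches can be measured repeatedly, a cheap certificate of low risk always yields a cheap flag. Deconvolution and adaptivity across batches save at most a constant factor at fixed relative slack, and at most one logarithm in general, after a constant-factor change in the slack. Larger savings must come from better one-batch experiments.

**Limitations and future work.** Assumption 1 holds when units or blocks are drawn independently given the batch state. It does not follow from the finite-batch model of Anonymous (2027), in which each unit is used once. It also cannot simply be dropped. If each batch yields a single toss of a coin with bias $0.49$ (safe) or $0.51$ (harmful), then prevalence is estimable but no useful flag exists.

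The extraction is an existence result, and the constants are not optimized. Proposition 6 is asymptotic. We do not determine the cost of learning the flags at a fixed confidence level.

## A Proofs of the Main Results

In the lower bounds we may assume that the procedure has finitely many transcripts. To arrange this, stop it without a certificate when it would exceed $m$ steps or use a probe outside the first $m$. This preserves validity and does not increase cost. For large $m$ it also preserves any strict lower bound on the success probability.

Write $\mathbb P_G$ for the law of the full transcript. If a valid procedure succeeds under $G$ with probability greater than $1/2$, data processing gives
$$\mathrm{KL}(\mathbb P_G\|\mathbb P_{G'})\ge\Lambda/2-\log2\ge\Lambda/4\quad\text{for every unsafe }G'.\tag{4}$$
We also use the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/\{b(1-b)\}$.

### A.1 One-batch compression

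*Proof of Proposition 1.* Let $C\ge1$ bound the number of batches, and put $\iota=\Lambda/C$. For a one-batch history $h=(x_1,y_1,\dots,x_n,y_n)$, define
$$\ell_G(h)=\int\prod_{i\le n}p_H(y_i\mid x_i)\,G(dH),\qquad p_G(y\mid h,x)=\frac{\ell_G(h,x,y)}{\ell_G(h)} .$$
Let $\omega_c$ be the part of a full transcript $\omega$ that concerns batch $c$; it may be empty. For every law $G'$, the probability $\mathbb P_{G'}(\omega)$ equals $\prod_c\ell_{G'}(\omega_c)$ times a factor that does not depend on $G'$.

**Step 1: imitate a successful run on one batch.** Let $p>\alpha^u$ be the success probability, and let $\mathbb Q$ be $\mathbb P_G$ conditioned on success. Then $\mathrm{KL}(\mathbb Q\|\mathbb P_G)=\log(1/p)\le u\Lambda$. For unsafe $G'$, Jensen's inequality and validity give
$$\mathbb E_{\mathbb Q}\sum_c\log\frac{\ell_G(\omega_c)}{\ell_{G'}(\omega_c)}\ \ge\ -\log\mathbb E_{\mathbb Q}\frac{\mathbb P_{G'}(\omega)}{\mathbb P_G(\omega)}\ \ge\ \log\frac p\alpha\ \ge\ (1-u)\Lambda.\tag{5}$$

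Let $Q$ be the law of $\omega_c$ when $\omega\sim\mathbb Q$ and $c$ is independently uniform on $\{1,\dots,C\}$. The mean expenditure under $Q$ is at most $T/C$. Write $Q(h)$ and $Q(h,x)$ for prefix probabilities.

Define an experiment as follows. After history $h$, it chooses a probe or stops according to the conditional law of the next action under $Q$. If $Q(h)=0$, it stops. Let $P_{G'}$ be its transcript law when $H\sim G'$, and put $P=P_G$.

The laws $Q$ and $P$ have the same action probabilities, so
$$b:=\mathrm{KL}(Q\|P)=\sum_{h,x}Q(h,x)\,\mathrm{KL}\big(Q(\cdot\mid h,x)\,\|\,p_G(\cdot\mid h,x)\big).$$
For every $(h,x,y)$, we have
$$C\,Q(h,x,y)=\sum\mathbb Q(\bar h,(c,x),y),$$
where the sum is over full histories $\bar h$ and batches $c$ with $\bar h_c=h$. Thus $Q(\cdot\mid h,x)$ is an average of the conditional laws $\mathbb Q(\cdot\mid\bar h,(c,x))$. Under $\mathbb P_G$, each corresponding conditional law equals $p_G(\cdot\mid h,x)$. Convexity and the chain rule for relative entropy therefore give $Cb\le\mathrm{KL}(\mathbb Q\|\mathbb P_G)$.

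Since $P/P_{G'}=\ell_G/\ell_{G'}$, combining this with (5) yields
$$b\le u\iota,\qquad \mathrm{KL}(Q\|P_{G'})\ge b+(1-u)\iota\quad\text{for every unsafe }G'.\tag{6}$$

**Step 2: find one statistic that works against all unsafe laws.** The laws $P_{G'}$ with $G'$ unsafe form a convex subset of a finite-dimensional simplex. Let $P^\circ$ minimize $\mathrm{KL}(Q\|\cdot)$ over its closure. The minimum is finite, because mixing $G$ with a harmful point mass of weight $2/3$ gives an unsafe law. By continuity, the minimum obeys the lower bound in (6).

Put $Z=Q/P^\circ$ on the support of $Q$, and $Z=0$ elsewhere. The derivative of $\mathrm{KL}(Q\|\cdot)$ at $P^\circ$ in the direction of $P_{G'}$ is nonnegative. Hence
$$\mathbb E_{G'}Z\le1\ \text{ for unsafe }G',\qquad \mathbb E_Q\log Z\ge b+(1-u)\iota .$$

Let $\lambda_0=\delta^{-1}\max\{0,\sup_H\mathbb E_HZ-1\}$. Take any state $H_0$ and any harmful state $H_1$. Applying the first inequality to two-point laws and taking a limit gives $(1-\delta)\mathbb E_{H_0}Z+\delta\,\mathbb E_{H_1}Z\le1$. It follows that
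$$\mathbb E_HZ\le1+\lambda_0\{\delta-f(H)\}\quad\text{for every }H.\tag{7}$$
Since $Z\ge0$, this forces $\lambda_0\le1/(1-\delta)\le2$.

**Step 3: remove the conditioning.** Recall that $w=\sqrt u$. By Jensen's inequality and (6),
$$\log\mathbb E_PZ^w\ge w\,\mathbb E_Q\log Z-b\ge w(1-u)\iota-(1-w)u\iota=w(1-w)\iota .$$
Define $\chi(z)=z-1-(z^w-1)/w\ge0$ and $B=1+\lambda_0s-\mathbb E_PZ$. By (7), $B\ge0$. The last display gives
$$B+\mathbb E_P\chi(Z)+(1-w)\iota\le\lambda_0s.\tag{8}$$
In particular, $\lambda_0>0$ and $s>0$.

Put $\zeta=w/2$, $Z_1=\zeta+(1-\zeta)Z$ and $\lambda=(1-\zeta)\lambda_0$. Then $Z_1$ satisfies (1).

Let $\psi(z)=z-1-\log z$, and write $z_1=\zeta+(1-\zeta)z$. Because $z_1\ge\zeta$ and $z_1\ge(1-\zeta)z$,
$$\frac{d^2}{dz^2}\psi(z_1)=\frac{(1-\zeta)^2}{z_1^2}\le\zeta^{-w}z^{w-2}=\frac{\zeta^{-w}}{1-w}\chi''(z).$$
Both $\psi(z_1)$ and $\chi(z)$ vanish together with their first derivatives at $z=1$. So $\psi(z_1)\le\zeta^{-w}\chi(z)/(1-w)$ for all $z\ge0$. By (8),
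$$D:=\lambda s-\mathbb E_P\log Z_1=(1-\zeta)B+\mathbb E_P\psi(Z_1)\le\frac{\zeta^{-w}}{1-w}\lambda_0s.\tag{9}$$

**Step 4: control the cost under $G$.** Abort the experiment at the first history $h$ with $P(h)>2Q(h)$, and call this event $A$. Return $V=\zeta$ on $A$ and $V=Z_1$ otherwise. Since $V\le Z_1$, inequality (1) holds.

Every probe is now paid for at a history with $P(h)\le2Q(h)$. By (8), the cost under $G$ is at most
$$\frac{2T}{C}=\frac{2\iota T}{\Lambda}\le\frac{2\lambda s}{(1-w)(1-\zeta)}\cdot\frac T\Lambda\le\frac{2\lambda\sigma T}{\Lambda}.$$

We have $Q(A)\le P(A)/2$, and $r\log r-r+1\ge1/7$ for $r\in[0,1/2]$. Data processing therefore gives $b\ge P(A)/7$. By (6) and (8),
$$P(A)\le7w^2\lambda_0s/(1-w).$$
Also $\psi(z)\ge(\log z)^2/2$ for $z\ge1$. Hence $\log(z/\zeta)\le\zeta\psi(z)+3/(2\zeta)$ for all $z>0$. Using (9),
$$\begin{aligned}
\lambda s-\mathbb E_P\log V&=D+\mathbb E_P[\mathbf 1_A\log(Z_1/\zeta)]\le(1+\zeta)D+\frac3wP(A)\\
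&\le\frac{(1+\zeta)\zeta^{-w}+21w}{1-w}\,\lambda_0s=M(u)\lambda s .
\end{aligned}$$
This proves (2). □

### A.2 Amplification and selection

Take the experiment of Proposition 1, and define
$$d(H)=\lambda\{\delta-f(H)\}-\mathbb E_H\log V .$$
By (1) and Jensen's inequality, $d\ge0$. By (2), $\mathbb E_Gd\le\lambda\sigma$.

Run the experiment $n$ times on the same batch, and put
$$\hat f_n=\delta-\frac1{n\lambda}\sum_{i\le n}\log V_i,\qquad W=n\lambda\{f(H)-\hat f_n\},\qquad\phi(z)=e^z-1-z .$$
The repetitions are independent given $H$. Thus (1) and the identity $\mathbb E_HW=-nd(H)$ give
$$\mathbb E_He^W\le1,\qquad\mathbb E_H\phi(W)\le n\,d(H).\tag{10}$$

*Proof of Theorem 2.* Let $n=\lceil\log(e/\eta)/(\xi\lambda)\rceil$ and $F=\mathbf 1\{\hat f_n>1-\xi\}$.

If $H$ is harmful, then $F=0$ implies $W\ge\xi n\lambda$. By (10), this has probability at most $e^{-\xi n\lambda}\le\eta$.

If $H$ is not harmful, then $F=1$ implies $\phi(W)\ge(1-\xi)n\lambda-1\ge(1-2\xi)n\lambda$. By (10), this has probability at most $d(H)/\{(1-2\xi)\lambda\}$. Averaging over $G$ bounds the false-alarm rate.

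Since $\xi\lambda\le1/2$, we have $n\le3\log(e/\eta)/(2\xi\lambda)$. The cost bound now follows from (2).

For the last assertion, run $m$ independent copies of the procedure with total budget $2mT$, and certify if at least half succeed. This is valid at level $\alpha^{m/4}$, because $2^m\alpha^{m/2}\le\alpha^{m/4}$. By the law of large numbers, its success probability tends to one. For any $u$ and all large $m$, Proposition 1 therefore applies with $T/\Lambda$ replaced by $8T/\Lambda$. Choose $u$ with $M(u)s\le\sigma$. □

*Proof of Corollary 3.* Let $k^\star$ have the largest mean gain among the baseline and the candidates selected with probability above $\alpha^u$. A union bound gives the first claim. If $k^\star$ has no harmful state, use $F\equiv0$.

Otherwise, the rule "certify when the selector outputs $k^\star$" is valid for $k^\star$. Apply Theorem 2 with $\sigma=M(u)s$. Take $\xi=\eta$ small enough that $M(u)/(1-2\xi)<(1-\eta)\rho$. The flag probability satisfies
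$$q\le R+\frac{M(u)s}{1-2\xi}\le\frac{M(u)\delta}{1-2\xi}.$$
This is below the certification threshold $(1-\eta)\rho\delta$ by a fixed factor. By Chernoff's bounds, $O(\Lambda/\delta)$ batches make both error probabilities of the binomial test at most $\alpha$. Each flag costs $O(\delta T/\Lambda)$. □

### A.3 Lower bounds in Theorem 4

We show that (1) and (2) imply
$$\underline\Gamma(9\sigma)\lesssim T/\Lambda.\tag{11}$$
Taking $\sigma=M(u)s$ proves part (b). Taking $\sigma=10s/9$ in the last assertion of Theorem 2 proves the lower bound in (3).

The flag of Theorem 2 with $\eta=1/2$ and $\xi=1/4$ gives $\kappa^+(9\sigma)\lesssim\sigma T/\Lambda$. This bounds $\gamma_+$. For the other terms we use fewer repetitions.

The classifier $\mathbf 1\{\hat f_n>1/2\}$ errs only if $|W|\ge n\lambda/2$. Since $\phi(z)\ge z^2/(2+|z|)$, inequality (10) bounds its error probability in state $H$ by
$$p_n(H)\le\frac{8d(H)}{n\lambda^2}+\frac{2d(H)}\lambda .$$
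The majority of three independent copies has error $3p_n^2-2p_n^3\le\min\{1,3p_n^2,9p_n/8\}$. Let $r_j$ be its average error under $G$ when $n=2^j$.

Choose $m\ge1$ with $4\le2^m\lambda<8$. Then $r_m\le9\sigma/2$. For $j\le m$, we have $p_{2^j}(H)\le z/2^j$, where $z=24d(H)/\lambda^2$. Splitting the sum at $2^j=z$ gives $\sum_{j\ge0}2^j\min\{1,3z^2/4^j\}\le8z$. Consequently,
$$\sum_{j\le m}2^jr_j\le192\,\sigma/\lambda .$$

For harmful $H$, inequality (1) and Jensen's inequality give
$$d(H)\ge-\lambda(1-\delta)-\log\{1-\lambda(1-\delta)\}\ge\lambda^2/8.$$
Hence $R\le8\sigma/\lambda$.

Let $c_V$ be the cost of one repetition. For $v\ge9\sigma/2$, using the first $j$ with $r_j\le v$ gives
$$\kappa(v)\le3c_V\Big(\mathbf 1\{v<R\}+\sum_{j<m}2^j\mathbf 1\{v<r_j\}\Big).$$
Integrating and using (2),
$$\int_{9\sigma/2}^\infty\kappa(v)\,dv\le600\,c_V\sigma/\lambda\le1200\,\sigma^2T/\Lambda .$$
Finally, monotonicity of $\kappa$ gives $\sum_j\gamma_j\le2t^{-2}\int_{t/2}^\infty\kappa(v)\,dv$. Taking $t=9\sigma$ proves (11).

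For the number of batches, let $G'$ have risk $\delta'>\delta$ and the same conditional laws given $f$ as $G$. If $R=0$, use any harmful point mass for the harmful part. Reveal the state of each batch when it is first probed. The transcript divergence is then at most $\mathrm{kl}(R,\delta')$ times the expected number of batches. Apply (4), let $\delta'\downarrow\delta$, and use $\mathrm{kl}(R,\delta)\le2s^2/\delta$. □

### A.4 Upper bound in Theorem 4

**Lemma 8 (Calibration of signed statistics).** *Let $X_i$ be finitely many one-batch statistics with $\sum_i\mathbb E_HX_i\ge f(H)$ for every $H$. Let $\nu=\Lambda/t$ and $C_i\ge2\nu\|X_i\|_\infty$. Then steps 2–4 of Algorithm 1 form a valid procedure. It succeeds under $G$ with probability at least $1-\alpha$ if*
$$\sum_i\mathbb E_GX_i+3\nu\sum_i\mathbb E_GX_i^2/C_i+2t\le\delta.\tag{12}$$

*Proof.* For $|z|\le1/2$, we have $e^{-z-z^2}\le1-z$ and $e^{z+z^2}\le1+z+3z^2$. Apply these with $z=\nu X_{ic}/C_i$, and use independence across batches.

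Under an unsafe law, the first inequality gives $\mathbb Ee^{-\nu U}\le e^{-\nu\delta}$. Hence $\mathbb P(U\le\delta-t)\le e^{-\nu t}=\alpha$.

Under $G$, the second inequality and (12) give $\mathbb Ee^{\nu U}\le e^{\nu(\delta-2t)}$. Hence $\mathbb P(U>\delta-t)\le\alpha$. □

Now put $t=s/22$, and assume $\overline\Gamma(t)<\infty$. Increase $\kappa^+(t)$ and each $\kappa(2^jt)$ with $j<J$ by the same arbitrarily small positive amount. There are then classifiers $F_j$ with error at most $2^jt$, and a flag $F^+$ with coverage $1/2$ and false-alarm rate at most $t$, within these costs. The constant $F_J$ has error $R\le2^Jt$.

The sum of the statistics telescopes:
$$\sum_i\mathbb E_HX_i=\mathbb E_HF_0+2(1-\mathbb E_HF_0)\,\mathbb E_HF^+\ge f(H).$$
Under $G$, the event $X_+\ne0$ requires an error of $F_0$ or a false alarm of $F^+$. It therefore has probability at most $2t$. Thus
$$\sum_i\mathbb E_GX_i\le R+5t,\qquad\mathbb E_GX_+^2\le8t,\qquad\mathbb E_GX_j^2\le3\cdot2^jt .$$

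Let $S=\sum_{j<J}\sqrt{\gamma_j}$, and choose
$$m_j=\min\big\{2^jS/\sqrt{\gamma_j},\ 2^{(j+J)/2}\big\}\ge1,\qquad C_j=\lceil4\nu m_j\rceil,\qquad C_+=\lceil4\nu\rceil .$$
Then $\sum_{j<J}2^j/m_j\le1+\sum_{j<J}2^{(j-J)/2}\le4$. It follows that $\nu\sum_i\mathbb E_GX_i^2/C_i\le5t$. The left side of (12) is at most $R+22t=\delta$, so Lemma 8 applies.

The first entry in the definition of $m_j$ bounds the expected cost by a constant times
$$\nu\{\kappa^+(t)+\kappa(t)\}+\nu\sum_{j<J}m_j\kappa(2^jt)\lesssim\Lambda(\gamma_++S^2).$$
Letting the added amount tend to zero gives the upper bound in (3). The second entry bounds the number of batches by a constant times $\nu2^J\lesssim\delta\Lambda/s^2$. □

### A.5 Worst-case cost and unknown distributions

*Proof of Corollary 5.* For the upper bound, fix $v<R$. Repeat a classifier with budget $2n^\star$ and error at most $1/4$ in every state. Stop when the harmful votes lead by $a=\lceil\log_3(2/v)\rceil$ or the safe votes lead by $a'=\lceil\log_3(2R/v)\rceil$.

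By gambler's ruin and Wald's identity, a safe state has error at most $v/2$ and needs at most $2a'$ votes on average. A harmful state has error at most $v/(2R)\le1/2$ and needs at most $2a$ votes on average. Hence
$$\max\{\kappa(v),\kappa^+(v)\}\lesssim n^\star(a'+Ra)\lesssim n^\star\log(eR/v).$$
Summing over the levels gives $\overline\Gamma(t)\lesssim n^\star R/t^2$ for $t<R$. Now apply (3).

For the lower bound, consider the classifiers with budget $n^\star/2$. Their vectors of statewise errors form a convex set disjoint from $(-\infty,1/4]^{\mathcal H}$. By separation, there is a law $\mu$ under which all of them have error at least $1/4$. The constant classifiers show that $\mu$ charges both values of $f$. Let $\mu_0$ and $\mu_1$ be its conditional laws given $f$, and put $G=(1-R)\mu_0+R\mu_1$.

Take a classifier with error at most $R/20$ and cost $c$ under $G$. Make it answer $1$ when it would exceed the budget $n^\star/2$. Its error is then at most $1/20$ under $\mu_1$. By Markov's inequality, its error is at most $1/20+4c/n^\star$ under $\mu_0$. Therefore $\kappa(R/20)\ge n^\star/20$.

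For $t=10s$, some $2^jt$ lies in $(R/40,R/20]$. Hence $\underline\Gamma(10s)\gtrsim n^\star R/s^2$. Since $R\asymp\delta$, (3) completes the proof. □

*Proof of Proposition 6.* A *plan* is obtained from a valid instance of Algorithm 1 at level $1/16$ by two changes. First, truncate it to finitely many transcripts. Second, round its action probabilities down to rationals, and stop without a certificate with the leftover probability. Every plan is valid at level $1/16$, and there are countably many plans. Enumerate them.

Fix $G$ and $B'>\overline\Gamma(s/22)$. By Theorem 4 and Markov's inequality, some plan has budget $\lesssim B'$ and success probability above $3/4$.

The procedure $\Pi_\alpha$ runs each of the first $m$ plans $m$ times. Here $m\to\infty$ slowly enough that the total budget of these runs is $o(\Lambda)$. Among the plans with success frequency at least $0.7$, it selects one of smallest budget; if there is none, it stops. It then runs the selected plan $n=\lceil2\Lambda\rceil$ more times, and certifies if at least half of these runs succeed.

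Under an unsafe law, this happens with probability at most $2^n16^{-n/2}\le\alpha$. Under $G$, Hoeffding's inequality shows that, with probability tending to one, the selected plan has budget $\lesssim B'$ and success probability at least $0.65$. The final vote then succeeds with probability tending to one. □

### A.6 The two examples

*Proof of Theorem 7.*

**One-batch costs.** Couple the runs of a binary experiment in states $0$ and $j$. In Model I, they can differ only if the run in state $0$ uses a probe of cost at least $2^j$. In Model II, each probe separates them with probability $2^{-j}$. Since $G(0)\ge3/4$, in both models
$$\text{cost}\ge\tfrac34\,2^j\,\{\mathbb P_j(F=1)-\mathbb P_0(F=1)\}.\tag{13}$$
Also $G(j)\ge2^{-j-3}$. An error of at most $2^{-j-5}$ therefore makes the difference in (13) at least $1/2$. This gives $\kappa(v)\gtrsim1/v$ on the stated range. Taking $j=L$ in (13) gives $\kappa^+(t)\gtrsim2^L$.

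For the upper bounds, answer $1$ whenever a nonzero output appears. In Model I, probe $x_i$ has error at most $2^{-i-2}$, and $x_L$ has no error. In Model II, $n$ probes have error at most $\sum_j2^{-j-2}e^{-n2^{-j}}\lesssim1/n$. So $\kappa(v)\lesssim1/v$ for all $v$. In either model, spending $2^L$ gives coverage above $1/2$ with no false alarms.

Thus $\gamma_+$ and all the $\gamma_j$ are $\lesssim s^{-2}$. There are $L+O(1)$ levels, and all but boundedly many have $\gamma_j\asymp s^{-2}$. This proves the estimates for $\underline\Gamma$ and $\overline\Gamma$. By (3), it remains to bound $T^\star$ from below in Model I and from above in Model II.

**Model I.** Define $G'$ using the coin probabilities $g'_j=g_j+4s/L$. Then $R(G')-R\ge\frac34(1-e^{-4s})>s$, so $G'$ is unsafe.

Given the past, the output of $x_i$ is a function of the coins with index at most $i$ that have not yet been revealed. Its conditional divergence is therefore at most
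$$\sum_{j\le i}\mathrm{kl}(g_j,g'_j)\lesssim2^is^2/L^2=c(x_i)\,s^2/L^2 .$$
The chain rule and (4) give $T^\star\gtrsim\Lambda L^2/s^2$.

**Model II.** Probe once. Put $X=2^j$ if the output is $j\ge1$, and $X=0$ otherwise. Then $\mathbb E_HX=f(H)$, $\|X\|_\infty=1/s$ and $\mathbb E_GX^2\le L/4$. Lemma 8 applies with $t=s/3$ and $\lceil9\Lambda L/s^2\rceil$ batches. Hence $T^\star\lesssim\Lambda L/s^2$.

**A single flag.** Consider the binomial test on $C$ batches for a flag with coverage $a=1-\eta$ and flag probability $q$. Coverage gives $q\ge aR$. Success with probability above $1/2$ requires $q\le a\delta$ and, as in (4), $C\,\mathrm{kl}(q,a\delta)\ge\Lambda/4$. Since $\mathrm{kl}(q,a\delta)\lesssim as^2$, this gives $C\gtrsim\Lambda/(as^2)$.

Moreover, $\mathbb P_0(F=1)\le4q/3\le2a/3$ and $\mathbb P_L(F=1)\ge a$. By (13), each flag costs $\gtrsim a/s$. The total cost is therefore $\gtrsim\Lambda/s^3$. □
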